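# Tight Bounds for Distributed Triangle Enumeration in Sparse and High-Rank Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamson, Rosenbaum and Spirakis introduced five models in which the edges of a hypergraph are its communication channels, and left polynomial gaps for triangle enumeration in all of them. We study hypergraphs of unrestricted rank with polynomially many edges, where a triangle is reported by the IDs of its vertices and edges. In the strongest model, EDGE CLIQUE, we show that the randomized round complexity is
$$\widetilde\Theta\big(\min\{\mu,\ N^{1/4},\ n^{1/3}\}\big),$$
where $n$ is the number of vertices, $N\ge n$ bounds the sum of the edge sizes, and $\mu$ bounds the maximum density. In particular, sparse hypergraphs take $\widetilde\Theta(n^{1/4})$ rounds, and the simple $O(\Delta)$-round algorithm is optimal up to polylogarithmic factors for maximum degree $\Delta\le n^{1/3}$. The lower bound uses hypergraphs of growing rank. It rests on a theorem stating that small subgraphs of a certain sparse random graph contain only near-linearly many 6-cycles. We also determine the cost of rank in two weaker models. On $r$-uniform hypergraphs with $4\le r\le n^{1/4}$, the complexity is $\widetilde\Theta(r^{2/3}n^{1/3})$ in EDGE UNICAST and $\widetilde\Theta(r^{5/3}n^{1/3})$ in EDGE PAIRCAST.

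## 1 Introduction

There are two standard ways to enumerate the triangles of a network with limited bandwidth. Each vertex can send its list of incident edges to its neighbors, which takes $O(\Delta)$ rounds. Alternatively, the network can be cut into expanders and the work shared within each, which takes $\widetilde O(n^{1/3})$ rounds [7]. The second bound is optimal on dense graphs [13, 15]. Sparse networks are less well understood, and Chang, Pettie and Zhang [6] asked whether a third algorithm substantially beats both in some regime.

Adamson, Rosenbaum and Spirakis [1] recently took up the problem in hypergraphs, where each edge is a channel shared by all of its vertices. They argue that natural hypergraphs tend to be sparse and may have very large rank. Large rank is also the only setting in which their five edge-based models differ.

For those models, their bounds are far apart. In the strongest one, sparse hypergraphs need between $\widetilde\Omega(n^{1/6})$ and $O(n)$ rounds. Hypergraphs of rank $r$ and maximum density $\mu$ (an analogue of arboricity) need between $\widetilde\Omega(\mu^{1/3})$ and $O(\mu r+\log n)$ rounds. They ask which side of these gaps can be improved [1, Section 4]. We close both gaps, and in doing so show that for hypergraphs there is no third algorithm.

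### 1.1 Our Contributions

Throughout, hypergraphs have $n^{O(1)}$ edges and algorithms may be randomized. Triangles are reported by vertex and edge IDs, as in the $O(\Delta)$-round algorithm of [1]. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $n$. The *size* of a hypergraph is the sum of its edge sizes.

**Theorem 1 (Informal).** *Consider hypergraphs of unrestricted rank with $n$ vertices, size at most $N$ (where $N\ge n$), and maximum density at most $\mu$. Triangle enumeration takes $\widetilde\Theta(\min\{\mu,N^{1/4},n^{1/3}\})$ rounds of EDGE CLIQUE. In particular:*

1. *Sparse hypergraphs take $\widetilde\Theta(n^{1/4})$ rounds.*
2. *Maximum density $\mu\le n^{1/3}$ takes $\widetilde\Theta(\mu)$ rounds. This also holds in EDGE BROADCAST, and with maximum degree in place of maximum density.*
3. *General hypergraphs take $\widetilde\Theta(n^{1/3})$ rounds.*

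Item 3 answers the triangle part of Question 1 of [1], without its assumption of bounded rank. Our main technical contribution is the lower bound. A single family of hypergraphs, with degree and rank $\Theta(n^{1/3})$, makes all three terms tight at once. The bound allows any vertex to report any triangle.

Our second result shows that the choice of model changes the exponent.

**Theorem 2 (Informal).** *The following bounds hold for triangle enumeration.*

1. *Sparse hypergraphs of unrestricted rank take $\widetilde\Theta(n)$ rounds of EDGE SOLOCAST or EDGE PAIRCAST.*
2. *For $4\le r\le n^{1/4}$, $r$-uniform hypergraphs take $\widetilde\Theta(r^{2/3}n^{1/3})$ rounds of EDGE UNICAST and $\widetilde\Theta(r^{5/3}n^{1/3})$ rounds of EDGE PAIRCAST.*

Section 5 of [1] proposes designing EDGE UNICAST algorithms by replacing each edge with a graph of bounded degree. In the range of item 2, we show that this approach requires $\widetilde\Omega(rn^{1/3})$ rounds, so it loses a factor of $r^{1/3}$.

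### 1.2 Related Work

The closest work is [1]. For graphs, Dolev, Lenzen and Peled [9] introduced the partition of vertex triples on which the $\widetilde O(n^{1/3})$ algorithms are based. It was carried to CONGEST in [6, 7] using the expander routing of Ghaffari, Kuhn and Su [11]. Our algorithms use these tools, the peeling procedure of Barenboim and Elkin [2] as adapted in [1], and a separate treatment of heavy values that is familiar from parallel joins [4].

Huang, Pettie, Zhang and Zhang [12] enumerate graph triangles in $O(\Delta/\log n+\log\log\Delta)$ rounds. An $\Omega(\Delta/\log n)$ bound is known for *local* enumeration, in which each triangle must be reported by one of its own vertices [12, 13]. We know of no earlier near-linear bound in $\Delta$ for unrestricted reporting, either in graphs or in the edge-based models. For the PRIMAL CONGEST model, in which edges sharing a pair of vertices provide no extra bandwidth, [1] proves an $\widetilde\Omega(\mu^{1-\varepsilon})$ bound.

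Our lower bounds follow the principle of Izumi and Le Gall [13] and Pandurangan, Robinson and Scquizzato [15]: a vertex must learn everything that it reports. In [1, 13] this is combined with Rivin's extremal bound [16]. We need an extremal bound inside a sparse random graph. Sparse counting lemmas such as [8] are aimed at subgraphs of constant relative density, whereas ours have polynomially small relative density. One step of our proof takes a union bound over short descriptions, in the spirit of Kleitman and Winston [14].

### 1.3 Technical Overview

**Upper bounds.** Sharing the vertex triples among $b^3$ reporting vertices requires $O(b)$ copies of each piece of data. It therefore pays to use few reporters, provided that they can absorb the traffic. In a hypergraph of size $N$, the at most $N^{3/4}$ vertices of degree above $N^{1/4}$ can do so for all triangles that the simple algorithm misses. In EDGE UNICAST, all vertices of an edge may address the same recipient, so $\widetilde O(n/r)$ reporters suffice.

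**Lower bound.** A triangle of a hypergraph is a 6-cycle, or hexagon, of its incidence graph. We use a random incidence graph with about $d^3$ nodes, degree $d$, and $d^6$ hexagons. Some vertex must report about $d^3$ hexagons, and it learns only $\widetilde O(d^2)$ incidences per round. In an arbitrary graph, $L$ incidences can span about $L^3$ hexagons, which gives no bound at all. We prove that in our graph any $L\le d^3$ incidences span only $\widetilde O(L)$ hexagons.

To prove this, we pass to an extremal family of hexagons. If it had too many members, a small sample of its incidences would predict where many other incidences lie. A random graph allows this only if the sample offers very many candidate locations. We apply this argument at two places on the hexagon, and show that the two candidate counts cannot both be large.

## 2 Preliminaries

### 2.1 Hypergraph Definitions

Let $H=(V,E)$ have $n$ vertices and $n^{O(1)}$ edges. An *incidence* is a pair $(v,e)$ with $v\in e$, so the size of $H$ is its number of incidences. We call $H$ *sparse* if its size is $O(n)$. Its *rank* is its largest edge size, and its *maximum density* is
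$$\mu(H)=\max_{\emptyset\ne U\subseteq V}\frac1{|U|}\sum_{e:\,|e\cap U|\ge2}|e\cap U|.$$
Edges with the same intersection with $U$ are counted separately, as in the peeling procedure of [1]. Note that $\mu(H)$ is at most the maximum degree $\Delta$.

A *triangle* $(v_0,e_0,v_1,e_1,v_2,e_2)$ consists of distinct vertices and distinct edges with $v_i,v_{i+1}\in e_i$, where indices are modulo 3. It is *induced* if $v_{i+2}\notin e_i$ for all $i$. The task is to output each triangle, or each induced triangle, at exactly one vertex. All our results hold for both variants, and the lower bounds also allow repeated outputs. Logarithms are to base 2.

### 2.2 Computational Models

Vertices and edges have unique $O(\log n)$-bit IDs, which are part of the input. Each vertex initially knows the ID and vertex set of each incident edge, as well as $n$ and the promised parameter bounds. Messages have $O(\log n)$ bits. In one round, each edge $e$ permits the following communication [1].

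- **EDGE CLIQUE (EC):** every vertex of $e$ sends a separate message to every other vertex of $e$.
- **EDGE BROADCAST (EB):** every vertex of $e$ broadcasts one message to $e$.
- **EDGE UNICAST (EU):** every vertex of $e$ sends one message to a vertex of $e$ of its choice.
- **EDGE SOLOCAST (ES):** one vertex of $e$ broadcasts one message to $e$.
- **EDGE PAIRCAST (EP):** one pair of vertices of $e$ exchanges messages.

In ES and EP, our algorithms let the smallest vertex of an edge set its schedule. Our lower bounds hold for any scheduling rule.

By [1, Proposition 6], EC simulates the other four models with constant overhead, and ES simulates EP with constant overhead. In rank $r$, EU simulates EC, and EP simulates EU, each with overhead $O(r)$.

Our algorithms succeed with high probability (w.h.p.). Our lower bounds apply to success probability $2/3$.

### 2.3 Expander Decomposition and Routing

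We use the following known results. Here $\operatorname{vol}$ denotes the sum of degrees in $G$.

**Theorem 3** ([7, Theorem 1 and Section 3], [11]; see also [5, Theorems 2.1 and 2.2]). *Fix $\gamma>0$, and let $G$ be a CONGEST network with at most $n^{O(1)}$ nodes. The following hold w.h.p.*

1. *In $\widetilde O(n^\gamma)$ rounds, the nodes can be partitioned so that at most a quarter of the edges join different parts, and each part $U$ satisfies $e(S,U\setminus S)\ge\phi\min\{\operatorname{vol}(S),\operatorname{vol}(U\setminus S)\}$ for all $S\subseteq U$, where $\phi=1/\operatorname{polylog}n$.*
2. *Suppose $G$ has conductance $1/\operatorname{polylog}n$. After $\widetilde O(n^\gamma)$ rounds of preprocessing, any routing task in which each node $v$ is the source and destination of at most $k\deg(v)$ messages takes $\widetilde O(k)$ rounds.*

## 3 Triangle Enumeration in the EDGE CLIQUE Model

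This section proves our main result.

**Theorem 4.** *Let $n\le N\le n^{O(1)}$ and $\mu\ge1$, and put $\tau=\min\{\mu,N^{1/4},n^{1/3}\}$. On $n$-vertex hypergraphs of size at most $N$ and maximum density at most $\mu$, triangle enumeration takes $\widetilde\Theta(\tau)$ rounds of EC. The lower bound already holds for maximum degree and rank at most $\tau$.*

### 3.1 Triangle Enumeration Algorithms

A *link* is a pair $(e,\{u,v\})$ with $u,v\in e$ distinct. We say that it lies *on* $\{u,v\}$. In EC, each link is a separate channel.

A vertex that knows all links on the three pairs of a triple $\{x,y,z\}$ can list the triangles on that triple. It can also recognize the induced ones, since an edge appearing on $\{x,y\}$ contains $z$ exactly when it also appears on $\{x,z\}$. It therefore suffices to deliver this information to one designated vertex for each triple.

**Proposition 5.** *Triangle enumeration takes $O(\mu+\log n)$ rounds of EB on hypergraphs of maximum density at most $\mu$ and any rank.*

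*Proof.* Initially all vertices are active. In each round, a vertex becomes inactive, and announces this, if at most $2\mu$ of its edges contain another active vertex. By the definition of $\mu$, at least half of the active vertices do so. The process therefore ends after $O(\log n)$ rounds.

Order the vertices by the round in which they became inactive, breaking ties by ID. The *owner* of an edge is its last vertex. Each vertex lies in at most $2\mu$ edges that it does not own. It broadcasts their IDs and owners to all its neighbors.

An edge contains two given vertices $x,y$ exactly when both list it, or one lists it with the other as owner. Each vertex thus learns all links between any two of its neighbors. The smallest vertex of each triple reports its triangles. ∎

The remaining upper bounds of Theorem 4, and those for uniform hypergraphs in Section 4, come from one procedure.

**Proposition 6.** *Let $P$ be a set of adjacent pairs of vertices, each known to its two ends. Let $b$ be an integer with $n^{1/4}\le b\le n^{O(1)}$, and let $Z$ be a set of at most $b^3$ marked vertices. The triangles whose three vertex pairs lie in $P$ can be enumerated*

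1. *in $\widetilde O(b)$ rounds of EC, if every pair in $P$ meets $Z$;*
2. *in $\widetilde O(rb)$ rounds of EU, if the rank is $r$ and every edge meets $Z$.*

For $C\subseteq V$, let $\Lambda_C$ be the set of links on pairs of $P$ with at least one end in $C$.

**Lemma 7.** *In $\widetilde O(n^{1/4})$ rounds of EC, w.h.p. we can compute disjoint vertex sets, called clusters, with the following properties.*

1. *At least half of the links on $P$ have both ends in the same cluster.*
2. *For each cluster $C$, every link of $\Lambda_C$ has a virtual processor hosted by one of its ends in $C$. These processors are numbered $1,\dots,|\Lambda_C|$.*
3. *An exchange in which each processor sends and receives at most $k$ messages, addressed by number within its cluster, takes $\widetilde O(k)$ rounds in all clusters simultaneously.*

*Proof.* Form a simple graph $G$ by replacing each link on $P$ with a path of length two. Its midpoint is simulated by the smaller end. This graph has $n^{O(1)}$ nodes, and EC simulates CONGEST on it with constant overhead.

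Apply Theorem 3(1), and take the sets $U\cap V$ as clusters. Since $G$ has two edges per link, at least half of the links have neither edge cut.

Attach each processor to its host as a new leaf of $G[U]$. A host $v$ receives at most $\deg_G(v)$ leaves. Consider a cut of the resulting graph that separates $j$ leaves from their hosts and splits $U$ into $S$ and $U\setminus S$, where $S$ has the smaller volume. It cuts at least $j+\phi\operatorname{vol}(S)$ edges, and the side containing $S$ has total degree at most $j+3\operatorname{vol}(S)$. The conductance is therefore at least $\phi/3$, and the diameter is polylogarithmic.

Number the nodes, processors first, using a breadth-first search tree. Then apply Theorem 3(2) with these numbers as IDs. ∎

The processors of a cluster can now sort $k$ items each in $\widetilde O(k)$ rounds by simulating a sorting network [3], and can compute prefix sums in the same time.

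We use this as follows. Suppose that each processor holds a record with $O(b)$ *tags*, and that each tag has a *team* of processors, with each processor in $O(1)$ teams. Sort the tagged copies and the team memberships by tag, and rank them by prefix sums. Match the $j$-th copy of a tag to team member $j$ modulo the team size. This spreads each tag's records evenly over its team. It takes $\widetilde O(b)$ rounds if each processor receives $\widetilde O(b)$ records.

*Proof of Proposition 6.* We work in phases. A phase applies Lemma 7, handles every triple that has all three pairs in $P$ and two vertices in one cluster, and deletes from $P$ all pairs inside clusters. There are $O(\log n)$ phases. Each triple is handled in exactly one phase and one cluster.

Fix a cluster $C$ and put $m=|\Lambda_C|$. All links needed for its triples lie in $\Lambda_C$. Call a vertex, inside or outside $C$, *heavy* if it is an end of more than $m/b$ of these links. Call a pair *heavy* if more than $m/b^2$ of them lie on it.

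Each vertex $v$ draws independent uniform colors $\chi_1(v),\chi_2(v),\chi_3(v)\in[b]$. The *record* of a link contains its three IDs, the colors and cluster membership of its ends, and whether its ends and its pair are heavy. Once $m$ has been announced, both ends can compute the record in $O(1)$ rounds. We distinguish three kinds of triples.

*Triples with a heavy vertex.* There are fewer than $2b$ heavy vertices, which we number by sorting. For each of them, spread all $m$ records over the processors of its links. Each such processor receives at most $b$ records for that vertex and forwards them along its link. The smallest heavy vertex of the triple reports it.

*Triples with a heavy pair but no heavy vertex.* Whenever two non-heavy vertices form a heavy pair, they exchange the records of all their links in $\Lambda_C$. Each sends at most $m/b$ records over more than $m/b^2$ links, which takes $O(b)$ rounds. Both then know all links on the triple. The smaller end of its lexicographically first heavy pair reports it.

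*All other triples.* Assign $x<y<z$ to the *cell* $(\chi_1(x),\chi_2(y),\chi_3(z))$. Consider only links whose ends and pair are not heavy. Cell $(c_1,c_2,c_3)$ needs those on pairs $u<v$ with $\chi_i(u)=c_i$ and $\chi_j(v)=c_j$ for some $i<j$. Each record is needed by at most $3b$ cells.

We claim that each cell needs $\widetilde O(m/b^2)$ records w.h.p. By Chernoff's bound, independent terms in $[0,M]$ with total mean at most $M$ sum to $O(M\log n)$ w.h.p. Fix a cell and $i<j$, and first expose $\chi_j$. Let $y_u$ count the links under consideration from $u$ to larger vertices of color $c_j$. Taking $M=m/b^2$ gives $y_u=\widetilde O(m/b^2)$. Taking $M=m/b$ gives $\sum_u y_u=\widetilde O(m/b)$. Now expose $\chi_i$. The sum of $y_u$ over vertices of color $c_i$ has terms and mean $\widetilde O(m/b^2)$, which proves the claim.

Give every link a *collector* in $Z$. In case 1 this is one of its ends, and in case 2 it is a vertex of its edge. Sort the processors by collector, and divide those of each collector into teams of size $g=\lceil m/(2b^3)\rceil$. At most $b^3(g-1)<m/2$ processors are left over, so there are at least $m/(2g)$ teams.

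Number the teams and assign the cells to them cyclically. Each team gets at most $\lceil 2gb^3/m\rceil\le4gb^3/m$ cells. Spreading their records over the team gives each processor
$$\widetilde O\Big(\frac{gb^3}{m}\cdot\frac m{b^2}\cdot\frac1g\Big)=\widetilde O(b)$$
records. The processors forward these to their collector, which reports the triples assigned to its cells.

In case 1, forwarding uses each processor's own link and takes $\widetilde O(b)$ rounds. In case 2, a host has fewer than $r$ processors for each incident edge. It sends their records to the collector through that edge in $\widetilde O(rb)$ rounds of EU. All other steps are simulated in EU with overhead $O(r)$. Each link belongs to at most two sets $\Lambda_C$, so all clusters can work in parallel. ∎

*Proof of the upper bound in Theorem 4.* Proposition 5 gives $\widetilde O(\mu)$. Proposition 6 with $Z=V$ and all adjacent pairs gives $\widetilde O(n^{1/3})$.

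For the remaining bound, let $Z$ be the set of vertices of degree greater than $N^{1/4}$, so that $|Z|\le N^{3/4}$. Let $P$ consist of the adjacent pairs meeting $Z$. Proposition 6 enumerates the triangles with at least two vertices in $Z$ in $\widetilde O(N^{1/4})$ rounds.

Each vertex outside $Z$ then sends the IDs of its at most $N^{1/4}$ edges to all its neighbors. In each remaining triple, the vertex of largest degree, with ties broken by ID, receives the complete lists of the other two and reports the triple. ∎

### 3.2 Triangle Enumeration Lower Bound

All our lower bounds use the following construction. Take $n$ even and fix a *template* hypergraph on $n/2$ vertices. A *lift* replaces each vertex $v$ by two copies $v^0,v^1$ and chooses a bit $\beta(v,e)$ for each incidence. The edge $e$ becomes $\{v^{\beta(v,e)}:v\in e\}$ and keeps its ID. Lifting preserves edge sizes and does not increase degrees.

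A *transmission* is one message together with its round, edge, sender and addressee. A broadcast counts once. In ES and EP, a scheduled slot counts as a transmission heard by its participants even if it is empty.

**Lemma 8.** *Let $\mathcal T$ be a set of induced triangles of a template whose vertices are partitioned into groups. Suppose that an algorithm solves triangle enumeration on every lift with probability at least $2/3$ in at most $n^2$ rounds. For large $n$, there are an execution on a lift and a set $F_U$ of template incidences for each group $U$ such that:*

1. *$F_U$ contains $O((k_U+1)\log n)$ incidences of edges disjoint from $U$, where $k_U$ is the number of transmissions heard by copies of vertices of $U$;*
2. *at least $|\mathcal T|/16$ members of $\mathcal T$ have all six incidences in a single $F_U$.*

*Proof.* Choose the bits independently and uniformly. A member of $\mathcal T$ survives as an induced triangle of the lift when its two bits agree at each of its vertices. This has probability $1/8$. So, with probability at least $1/15$, at least $|\mathcal T|/16$ members survive. Let $F_U$ consist of the incidences in the triangles output by copies of $U$. With probability at least $2/45$, the algorithm is correct and item 2 holds.

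Fix $U$, the algorithm's coins, and the bits of all edges meeting $U$. The output of the copies of $U$ is then determined by the transmissions they hear. There are at most $n^{ck}$ lists of $k$ transmissions, for a constant $c$. If the output for a given list names $s$ incidences of edges disjoint from $U$, they are all present with probability at most $2^{-s}$.

A union bound over all lists shows that a correct output with $s>((c+1)k_U+3)\log n$ has probability at most $\sum_{k\ge0}n^{-k-3}$. Summing over the groups gives $o(1)$, so some execution satisfies both items. ∎

We now construct the template. Let $d$ be a large integer and put $\ell=\log d$. Take six layers $X_0,\dots,X_5$ of $d^3$ nodes each, with indices modulo 6. Form a graph $G$ by joining each pair in $X_i\times X_{i+1}$ independently with probability $d^{-2}$.

To distinguish them from hyperedges, we call the edges of $G$ *arcs*, and those between $X_i$ and $X_{i+1}$ *$i$-arcs*. Paths always run through the layers in cyclic order. A *hexagon* is a 6-cycle with one node in each layer.

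Let $Q$ be a set of potential paths of length 1 or 2, not necessarily present in $G$. For $a\in\{1,2\}$ and an integer $1\le z\le d^{18}$, define $S(Q,i,a,z)$ as follows. It is the set of pairs $(x,y)\in X_i\times X_{i+a}$ for which at least $z$ paths of length $6-a$ from $y$ to $x$ are concatenations of members of $Q$. This set does not depend on $G$.

**Lemma 9.** *There is a constant $c$ such that $G$ has the following properties with probability $1-o(1)$.*

- **(G1)** *Every node has between $d/2$ and $2d$ neighbors in each adjacent layer, no two nodes have the same neighborhood, and there are at least $d^6/2$ hexagons.*
- **(G2)** *Any two nodes in opposite layers lie in at most $c\ell^2$ common hexagons.*
- **(G3)** *For all $S\subseteq X_i$ and $T\subseteq X_{i+1}$, we have $e(S,T)\le6|S||T|/d^2+c\ell(|S|+|T|)$.*
- **(G4)** *For every set $S=S(Q,i,a,z)$, any family of arc-disjoint paths of length $a$ in $G$ with end pairs in $S$ has at most $6d^{a-3}|S|+c\ell(|Q|+1)$ members.*

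*Proof.* The degree bounds follow from Chernoff's bound. Two given nodes have equal neighborhoods with probability $e^{-\Omega(d)}$. The expected number of hexagons is $d^6$, and every subgraph of a hexagon with at least one arc has at least $d^4$ expected copies. The second moment method therefore completes (G1).

For (G2), fix $x\in X_i$ and $y\in X_{i+3}$. Expose their neighbors in $X_{i+1}$ and $X_{i+2}$, respectively. If both sets have size at most $2d$, the number of paths from $x$ to $y$ is binomial with mean at most 4. It is $O(\ell)$ except with probability $d^{-10}$. A hexagon through $x$ and $y$ consists of two such paths, so a union bound gives (G2).

For (G4), fix $S$. The expected number of paths of length $a$ with end pair in $S$ is $\nu=d^{a-3}|S|$. Arc-disjoint paths appear independently. As in [10], the probability that some $s$ arc-disjoint ones appear is at most $\nu^s/s!$, which is at most $2^{-s}$ when $s\ge6\nu$. There are $d^{O(j+1)}$ choices of $(Q,i,a,z)$ with $|Q|=j$, so a union bound gives (G4). The same argument, applied to the sets $S\times T$ with $a=1$, gives (G3). ∎

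Fix a graph $G$ with these properties. The following bound is proved in Section 3.3.

**Theorem 10.** *For sufficiently large $d$, every set $F$ of at most $d^3$ arcs of $G$ contains at most $\ell^{120}|F|$ hexagons.*

*Proof of the lower bound in Theorem 4.* Let $d=\lfloor\tau/4\rfloor$. We may assume that $d$ exceeds a large power of $\log n$, since otherwise there is nothing to prove.

The template has vertex set $X_0\cup X_2\cup X_4$, padded with isolated vertices. Its edges are the neighborhoods of the nodes in $X_1\cup X_3\cup X_5$. Its incidences are the arcs of $G$, and each hexagon is an induced triangle. A lift has at most $6d^3\le n$ non-isolated vertices and size at most $12d^4\le N$. Its degree and rank are at most $4d\le\tau$.

Apply Lemma 8 to an algorithm with $T\ge1$ rounds, taking $\mathcal T$ to be the set of hexagons. The isolated vertices form one group, and all other groups are singletons. A group meets edges with at most $16d^2$ incidences in total, and it hears at most $16d^2$ transmissions per round. Hence $|F_U|=O(Td^2\log n)$.

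If some $|F_U|$ exceeds $d^3$, then $T=\Omega(d/\log n)$. Otherwise Theorem 10 applies to all $O(d^3)$ groups, and
$$\frac{d^6}{32}\le\sum_U\ell^{120}|F_U|=O(Td^5\log^{121}n).$$
In both cases $T=\widetilde\Omega(d)$. ∎

Since EC simulates EB, this bound and Proposition 5 also give the EB statement in Theorem 1.

**Remark 11.** The lower bound still holds if edges are reported as vertex sets, since a lifted edge determines its template edge. It also holds for the IDs computed in [1, Section 2.3], which consist of an edge's smallest vertex and a port number. To see this, add to each edge a private vertex whose ID is smaller than those of all original vertices. The computed IDs then do not depend on the bits. Treating each new vertex as a group changes the estimates by constant factors.

### 3.3 Hexagons in Small Subgraphs

Call a set of $i$-arcs *thin* if its maximum degree in $X_i$ times its maximum degree in $X_{i+1}$ is at most $d\ell^2$. We first split $F$ into thin sets and then bound the hexagons in each combination of them.

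**Lemma 12.** *Any set of at most $d^3$ $i$-arcs can be partitioned into $O(\ell)$ thin sets.*

*Proof.* For each power of two $k\le2d$, let $T_k$ be the set of nodes of $X_{i+1}$ whose degree in the given set lies in $[k,2k)$. Then $|T_k|\le d^3/k$. By (G3), all $S\subseteq X_i$ and $T\subseteq T_k$ satisfy
$$e(S,T)\le(6d/k+c\ell)|S|+c\ell|T|.$$
So every nonempty subgraph between $X_i$ and $T_k$ has a node in $X_i$ of degree at most $2(6d/k+c\ell)$, or a node in $T_k$ of degree at most $2c\ell$.

Starting from the given arcs that meet $T_k$, repeatedly delete such a node. The arcs deleted with nodes of $X_i$ have degree product at most $2(6d/k+c\ell)\cdot2k$. The other arcs have degree product at most $2d\cdot2c\ell$. Both products are $O(d\ell)$, so both sets are thin. ∎

**Lemma 13.** *For each $i$, let $F_i$ be a thin set of at most $L_0\le d^3$ $i$-arcs. Then $\bigcup_iF_i$ contains at most $8\ell^{112}L_0$ hexagons.*

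*Proof.* For a nonempty family $\mathcal H$ of these hexagons, let $L(\mathcal H)$ be the maximum over $i$ of the number of $i$-arcs that it uses. Call a layer *rigid* if the distinct paths of length two that are centered in that layer and used by $\mathcal H$ are pairwise arc-disjoint. In other words, the two arcs of a hexagon at that layer determine each other. A rigid layer stays rigid in every subfamily.

Let $\rho(\mathcal H)$ be the number of rigid layers. Choose $\mathcal H$ to maximize
$$\Phi(\mathcal H)=\ell^{16\rho(\mathcal H)}\,\frac{|\mathcal H|}{L(\mathcal H)^{1+1/\ell}},$$
and write $t=|\mathcal H|$, $L=L(\mathcal H)$ and $K=t/L$. Since $L_0^{1/\ell}\le8$, the family of all the hexagons has at most $8L_0\Phi(\mathcal H)\le8\ell^{96}KL_0$ members.

It suffices to prove that $K\le\ell^{16}$, so suppose that $K>\ell^{16}$. As $t\le L^6$, this implies $L>\ell^3$.

No two consecutive layers are rigid. Otherwise the arc between them would determine two opposite nodes of the hexagon, and (G2) would give $K\le c\ell^2$. The non-rigid layers therefore cut the cycle of layers into between three and six *segments*, each of length 1 or 2.

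A *piece* is the restriction of a member of $\mathcal H$ to a segment. Its *weight* is the number of members containing it. The pieces of a segment are arc-disjoint, there are at most $L$ of them, and their weights sum to $t$.

**Claim 1.** *At least two segments have exactly $L$ pieces, all of weight at least $K/(10\ell)$.*

For each segment $A$ with exactly $L$ pieces, choose a piece of minimum weight $w_A$. Note that $w_A\le K$. Delete all hexagons containing a chosen piece. The remaining family uses at most $L-1$ $i$-arcs for each $i$. By the maximality of $\Phi$, its size is at most
$$t\Big(1-\frac1L\Big)^{1+1/\ell}\le t\Big(1-\frac1L\Big)\Big(1-\frac1{\ell L}\Big)\le t-\Big(1+\frac1{2\ell}\Big)K.$$
Thus $\sum_Aw_A\ge K+K/(2\ell)$. The sum has at most six terms, each at most $K$. Its second largest term is therefore at least $K/(10\ell)$, which proves the claim.

Call a piece *big* if its weight exceeds $K\ell^2$. Each segment has at most $L/\ell^2$ big pieces. Two non-big pieces of different segments are *coupled* if more than $K/\ell^{12}$ members of $\mathcal H$ contain both. A member is *clean* if it contains no coupled pair.

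**Claim 2.** *At most $6t/\ell^2$ members of $\mathcal H$ are not clean.*

Two pieces covering at least four layers contain opposite nodes. By (G2) they are not coupled, since $K/\ell^{12}>\ell^4$. A coupled pair must therefore consist of two single arcs meeting in a non-rigid layer.

Fix that layer. A non-big piece is coupled to fewer than $\ell^{14}$ pieces of any one segment. By König's edge-coloring theorem, the coupled pairs at this layer split into at most $\ell^{14}$ classes of pairwise disjoint pairs. The hexagons containing a pair from a given class form a subfamily in which the layer has become rigid. By maximality, that subfamily has at most $t/\ell^{16}$ members. Summing over classes and layers proves the claim.

For a segment $A$, let $\Pi_A$ be the number of paths obtained by concatenating one piece from each of the other segments, in order.

**Claim 3.** *If $A$ is a segment from Claim 1 and has length $a$, then $\Pi_A\ge d^{3-a}t/(1200\ell^{11})$.*

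Call a piece of $A$ *good* if it is not big and lies in at least $K/(20\ell)$ clean hexagons. By Claims 1 and 2, at most $L/\ell^2+120L/\ell=o(L)$ pieces of $A$ are not good.

Form a set $Q$ of pieces of the other segments. Include every big piece, and include each remaining piece independently with probability $\ell^{-2}$. Then $\mathbb E|Q|\le10L/\ell^2$.

For a good piece $\alpha$, let $Y_\alpha$ count the clean hexagons through $\alpha$ whose other pieces all lie in $Q$. A hexagon has at most five other pieces, so
$$\mathbb EY_\alpha\ge K/(20\ell^{11}).$$
The indicators of two such hexagons are independent unless they share a non-big piece other than $\alpha$. By cleanness, that piece is not coupled to $\alpha$. Each indicator is therefore correlated with at most $5K/\ell^{12}$ indicators, including itself. It follows that
$$\operatorname{Var}Y_\alpha\le\frac{5K}{\ell^{12}}\,\mathbb EY_\alpha\le\frac{100}{\ell}(\mathbb EY_\alpha)^2.$$

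Put $z=\lceil K/(40\ell^{11})\rceil$. By Chebyshev's inequality, $Y_\alpha\ge z$ with probability $1-o(1)$. By Markov's inequality, we can fix $Q$ with $|Q|\le20L/\ell^2$ such that $Y_\alpha\ge z$ for at least $L/4$ pieces $\alpha$.

These pieces are arc-disjoint paths of $G$. If $A$ starts at layer $i$, their end pairs lie in $S=S(Q,i,a,z)$. Every concatenation counted in the definition of $S$ is counted by $\Pi_A$, so $|S|\le\Pi_A/z$. Now (G4) gives
$$\frac L4\le\frac{6d^{a-3}\Pi_A}{z}+c\ell\Big(\frac{20L}{\ell^2}+1\Big).$$
The last term is $o(L)$. Hence $\Pi_A\ge d^{3-a}zL/30$, which proves the claim.

To finish, let $A$ and $B$ be two segments from Claim 1, of lengths $a$ and $b$. A path counted by $\Pi_A$ is obtained by choosing one of the $L$ pieces of $B$ and extending it, one arc at a time, in both directions up to the ends of $A$. A path counted by $\Pi_B$ is obtained in the same way from a piece of $A$.

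Each of the $6-a-b\le4$ arc sets outside $A$ and $B$ is crossed forwards in one count and backwards in the other. Thinness therefore gives
$$\Pi_A\Pi_B\le L^2(d\ell^2)^{6-a-b}\le L^2d^{6-a-b}\ell^8.$$
Claim 3 gives $\Pi_A\Pi_B\ge d^{6-a-b}t^2/(1200\ell^{11})^2$. Together these imply $K\le1200\ell^{15}$, a contradiction for large $d$. ∎

*Proof of Theorem 10.* Apply Lemma 12 to the $i$-arcs of $F$ for each $i$. There are $O(\ell^6)$ ways to choose one thin set for every $i$. By Lemma 13, each choice contains at most $8\ell^{112}|F|$ hexagons. ∎

## 4 Triangle Enumeration in Weaker Models

### 4.1 Sparse Hypergraphs

The $\widetilde O(n^{1/4})$ bound fails when an edge carries only one transmission or exchange per round.

**Theorem 14.** *In ES and EP, triangle enumeration on sparse hypergraphs of unrestricted rank can be performed in $O(n)$ rounds. It requires $\Omega(n/\log n)$ rounds, even when there are only three edges.*

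*Proof.* It suffices to give the algorithm for EP. In each edge $e$, the smallest vertex collects the incident edge IDs of all vertices of $e$. For each distinct ID, it then asks one vertex that listed it for the vertex set of that edge. Both steps take time linear in the size of $H$. It now knows every edge meeting $e$, and reports the triangles in which $e$ has the smallest ID.

For the lower bound, take disjoint sets $V_0,V_1,V_2$ of size $k=n/6$ and template edges $e_i=V_i\cup V_{i+1}$. There are $k^3$ induced triangles. Apply Lemma 8 with the sets $V_i$ as groups.

A $T$-round execution has $O(T)$ transmissions in total. Thus $F_{V_i}$ contains $O((T+1)\log n)$ incidences of $e_{i+1}$, and it supports at most $k\cdot O((T+1)^2\log^2n)$ triangles. The three groups must support $k^3/16$ triangles, so $T=\Omega(n/\log n)$. ∎

### 4.2 Uniform Hypergraphs

**Theorem 15.** *Let $4\le r\le n^{1/4}$. On $r$-uniform hypergraphs with $n^{O(1)}$ edges, triangle enumeration takes $\widetilde\Theta(r^{2/3}n^{1/3})$ rounds of EU and $\widetilde\Theta(r^{5/3}n^{1/3})$ rounds of EP. Any algorithm in which a vertex hears $O(1)$ transmissions per incident edge per round requires $\widetilde\Omega(rn^{1/3})$ rounds.*

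The last statement covers ES and the bounded-degree graph reductions of [1, Section 5].

For the lower bounds we use an explicit template. Put $s=\lfloor r/2\rfloor$, and choose a prime $q=\Theta(n/r)$ with $6\lceil r/2\rceil q\le n$. Let $V_0,V_1,V_2$ be disjoint copies of $\{1,\dots,\lceil r/2\rceil\}\times\mathbb F_q$, padded with isolated vertices.

For each $i$ and each pair $(f,g)$ of affine functions on $\mathbb F_q$, the class $E_i$ has one edge. It consists of the points $(x,f(x))$ of $V_i$ and the points $(x,g(x))$ of $V_{i+1}$ with $x\le s$. The template is $r$-uniform, with $3q^4$ distinct edges and maximum degree at most $2q^3$.

Let $\mathcal T$ consist of the triangles with $v_i\in V_i$ and $e_i\in E_i$. They are induced, and $|\mathcal T|=(sq)^3(q^2)^3=(sq^3)^3$.

**Lemma 16.** *A set $F$ of $\lambda sq^4$ incidences supports at most $(\lambda+2\sqrt{\lambda/s})^3|\mathcal T|$ members of $\mathcal T$.*

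*Proof.* For $u\in V_i$ and $v\in V_{i+1}$, let $W_i(u,v)$ count the edges $e\in E_i$ with $(u,e),(v,e)\in F$. The number of supported triangles is $\operatorname{tr}(W_0W_1W_2)$, which is at most the product of the three Frobenius norms.

Fix $i$, and let $k_u$ count the edges $e\in E_i$ with $(u,e)\in F$. For $u\in V_i$, let $m_g\le q$ be the number of those edges with second function $g$. For every point $v=(x,y)$ of the whole plane $\mathbb F_q^2$, put $Y_{uv}=\sum_{g:\,g(x)=y}m_g$.

Distinct lines share at most one point. Hence $\sum_vY_{uv}=qk_u$ and $\sum_vY_{uv}^2\le k_u^2+q\sum_gm_g^2$, which gives
$$\sum_v(Y_{uv}-k_u/q)^2\le q\sum_gm_g^2\le q^2k_u.$$
Define $Y_{vu}$ symmetrically for $v\in V_{i+1}$. Since $W_i(u,v)\le\min\{Y_{uv},Y_{vu}\}$, we have
$$W_i(u,v)\le\frac{\sqrt{k_uk_v}}q+\Big|Y_{uv}-\frac{k_u}q\Big|+\Big|Y_{vu}-\frac{k_v}q\Big|.$$
The Frobenius norm of $W_i$ is therefore at most $|F|/q+2q\sqrt{|F|}=(\lambda+2\sqrt{\lambda/s})\,sq^3$. ∎

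*Proof of Theorem 15.* For the upper bounds, put each vertex in $Z$ independently with probability $\min\{1,c\log n/r\}$, for a sufficiently large constant $c$. W.h.p. $Z$ meets every edge and has $\widetilde O(n/r)$ vertices. Proposition 6(2) gives $\widetilde O(r(n/r)^{1/3})$ rounds of EU. Simulation in EP costs a further factor $O(r)$.

For the lower bounds, apply Lemma 8 with singleton groups, and write $|F_v|=\lambda_vsq^4$. By Lemma 16,
$$\sum_v\Big(\lambda_v^3+(\lambda_v/r)^{3/2}\Big)=\Omega(1).\tag{1}$$
The edges containing $v$ contribute $O(r/n)$ to $\lambda_v$.

In one round of EU, a group hears $O(rq^3)$ transmissions, and all groups together hear $O(rq^4)$. For a $T$-round algorithm, put $R=r+T\log n$. Then $\lambda_v=O(Rr/n)$ and $\sum_v\lambda_v=O(R)$. Thus (1) implies
$$R\Big((Rr/n)^2+(Rr/n)^{1/2}r^{-3/2}\Big)=\Omega(1),$$
and so
$$R=\Omega\big(\min\{(n/r)^{2/3},\ r^{2/3}n^{1/3}\}\big).$$
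For $r\le n^{1/4}$ the minimum is $r^{2/3}n^{1/3}$, which is polynomially larger than $r$. This proves the EU bound.

In EP, both transmission counts are smaller by a factor $\Theta(r)$. The same calculation applies with $R=r+(T\log n)/r$.

Finally, suppose that each vertex hears $O(1)$ transmissions per incident edge per round. With $R=r+T\log n$, we have $\lambda_v=O(R/n)$. Then (1) gives $R=\Omega(\min\{n^{2/3},rn^{1/3}\})=\Omega(rn^{1/3})$. ∎

## 5 Discussion and Future Work

We have determined the complexity of triangle enumeration in EC, up to polylogarithmic factors, as a joint function of the number of vertices, the size and the maximum density. Our hard instances have rank comparable to their degree. They therefore leave open the question of [6] for graphs.

**Question 1.** Does triangle enumeration require $\Delta^{1-o(1)}$ rounds of EC on hypergraphs of bounded rank with $\Delta=n^{1/3}$?

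Some cases in the weaker models also remain. We do not have tight bounds for sparse hypergraphs in EB or EU, and we have not addressed simplex enumeration. At $r=\lfloor n^{1/4}\rfloor$, Theorem 15 gives $\widetilde\Theta(\sqrt n)$ rounds of EU, and our lower bound argument weakens for larger ranks.

**Question 2.** Do $\widetilde O(\sqrt n)$ rounds of EU suffice on all hypergraphs with polynomially many edges?
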